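\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\mh}{\mathcal{H}}

\begin{document}
\title{On the Circuit Imbalance of Symmetric Linear Programs:\\ Networks or Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many bounds in linear programming depend on the circuit imbalance of the constraint matrix. Borgwardt, Crawford, Kafer, Lee, and Morrison found several small families of graph constraints with exponential imbalance and asked whether this is typical. We study all inequality systems that consist of finitely many families of variables and constraints, indexed by tuples of the vertices $1,\dots,n$ and invariant under relabeling.

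First, we prove a structure theorem. Either the imbalance is at least $2^{\Omega(n)}$, or the system is assembled from bidirected networks, their duals, and perturbations of bounded rank. For rational systems whose variables are indexed by sets of vertices, it follows that the imbalance is either polynomial or exponential. We list all invariant, polynomially sized families of edge sets of the complete graph that avoid exponential imbalance. Up to complements, they consist of degree constraints or of constraints on at most two edges.

Second, we show that the exponential imbalance of the forest polytope survives reformulation. Every extended formulation of the above kind has imbalance at least $2^{\Omega(n)}$, even with arbitrary real coefficients that depend on $n$.
\end{abstract}

\noindent\textbf{MSC codes:} 05B35, 52B12, 90C05, 90C27

\section{Introduction}

The \emph{circuits} of a linear system are its support-minimal directions, and the \emph{circuit imbalance} is the largest ratio between two nonzero entries of a circuit. It enters bounds for interior point methods, proximity, circuit augmentation, and circuit diameters \cite{dhnv,dknv,env}. One would therefore like to know which linear programs (LPs) of combinatorial optimization have low imbalance.

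The standard examples are totally unimodular systems and the fractional matching and stable set LPs. Exponential lower bounds have been found one formulation at a time, for instance for multicommodity flows \cite{h} and for the Ben-Tal--Nemirovski approximation \cite{bv}. Borgwardt, Crawford, Kafer, Lee, and Morrison \cite{source} proved such bounds for constraints on short paths, short cycles, small stars, and small induced subgraphs. They asked whether natural, polynomially sized families of constraints typically behave this way \cite[Question 1.1]{source}, and suggested that the exceptions are rare.

To settle this, one needs a description of the exceptions. For imbalance $1$, Seymour's decomposition theorem \cite{s} provides one. Ekbatani, Natura, and V\'egh \cite{env} ask for an extension already to the half-integral case, and column bounds for general real matrices are given in \cite{deprs}. Over finite fields, Geelen, Gerards, and Whittle \cite{ggw} announced a description of the highly connected matroids in minor-closed classes, in which low-rank perturbations of frame matroids and their duals play the main role. Our structure theorem has a similar conclusion. Its hypothesis and proof are different: we allow imbalance $2^{o(n)}$, which excludes no fixed real matrix, and we use symmetry instead.

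The imbalance also depends on the formulation. The rank inequalities of the forest polytope have exponential imbalance \cite[Section 4]{source}, although all edge directions of this polytope have entries in $\{0,\pm1\}$ \cite{t}. Circuits need not be inherited from an extended formulation \cite{bb}, so additional variables might remove the difficulty. The closest lower bounds concern size: they are exponential for uncapacitated flow formulations of matchings and tours \cite{fp}, and cubic for symmetric formulations of spanning trees \cite{p}. We bound the imbalance of formulations whose size is small.

Section \ref{sec:prelim} introduces the setting, and Section \ref{sec:contrib} describes the results.

\subsection{Preliminaries}\label{sec:prelim}

As in \cite[Section 2]{source}, we consider systems $Ax\le b$, $x\ge0$.

\begin{definition}
A \textbf{circuit} of a real matrix $A$ is a vector $g\ne0$ for which the support of $(g,Ag)$ is inclusion-minimal. Let $T(A)$ be the set of absolute ratios of two nonzero entries of $(g,Ag)$, over all circuits $g$, and let $\hat\kappa(A)=\max T(A)$. Let $\kappa(A)$ be the largest such ratio between two entries of $g$ itself.
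\end{definition}

Here $\hat\kappa$ is the measure of \cite{dhnv} and $\kappa\le\hat\kappa$ is that of \cite{source}. We prove lower bounds for $\kappa$ and upper bounds for $\hat\kappa$. The set $T(A)$ consists of $1$ and the absolute values of the nonzero entries of the simplex tableaux of $[A\ I]$. Hence it does not change under transposition or under repetition of rows and columns.

For a finite set $F$ of rows and columns, $\ker F$ is the space of vectors that are supported on the columns in $F$ and annihilated by the rows in $F$. This space is spanned by circuits, and every circuit spans some $\ker F$. In particular, passing to a submatrix does not increase $\kappa$. We will often use another consequence: \emph{if two coordinates of $(x,Ax)$ have a fixed nonzero ratio on $\ker F$ and do not vanish identically there, then some circuit has this ratio.}

We call the positive integers \emph{vertices}, and $P,Q$ always denote finite sets of vertices. Let $\Sy$ be the group of permutations of $\N$ that move finitely many vertices, and let $\Sy_P$ be the subgroup fixing $P$ pointwise. The groups $\Sy_P$ and $\Sy_Q$ generate $\Sy_{P\cap Q}$.

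\begin{definition}
A \textbf{scheme} is a matrix $A\colon R\times C\to\R$, together with actions of $\Sy$ on $R$ and $C$, such that
\begin{enumerate}
\item there are finitely many orbits of rows and columns,
\item each row or column $e$ is fixed by some $\Sy_P$, and
\item $A(\sigma r,\sigma c)=A(r,c)$ for all $\sigma\in\Sy$.
\end{enumerate}
The least $P$ in 2 is the \textbf{vertex set} $V(e)$, and $\max_e|V(e)|$ is the \textbf{arity}. We write $A_n$ for the finite submatrix on all $e$ with $V(e)\subseteq[n]$. The scheme is \textbf{exponential} if $\kappa(A_n)\ge2^{\varepsilon n}$ for some $\varepsilon>0$ and all large $n$.
\end{definition}

Schemes are the invariant matrices of the orbit-finite LPs of Ghosh, Hofman, and Lasota \cite{ghl}; see also \cite{ado,y}. They arise whenever an LP with fixed coefficients is written using ``for all'' and ``sum over'' on tuples of vertices. We call rows and columns \emph{elements}. An element $e$ \emph{avoids} $P$ if $V(e)\cap P=\emptyset$, and \emph{meets} $P$ otherwise.

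A \emph{fresh copy of $e$ over $P$} is an element $\sigma e$, where $\sigma\in\Sy_P$ moves $V(e)\setminus P$ to vertices not used so far. With $c'$ a fresh copy of $c$ over $P$, let
\[
M^P(r,c)=A(r,c'),\qquad A^P=A-M^P .
\]
The entry $M^P(r,c)$ depends only on the $\Sy_P$-orbits of $r$ and $c$, and we could equally have copied $r$. We have $A^P(r,c)=0$ if $V(r)\cap V(c)\subseteq P$, and
\begin{equation}\label{eq:avoid}
A^Q(r,c)=A^P(r,c)\quad\text{if $P\subseteq Q$ and $r$ or $c$ avoids $Q\setminus P$.}
\end{equation}
We call $A^\circ=A^\emptyset$ the \emph{local part} of $A$. Let $q_O(x)$ be the sum of $x$ over a column orbit $O$, and let $m_O$ be the common column of $M^\emptyset$ on $O$. Then
\begin{equation}\label{eq:global}
Ax=A^\circ x+\sum_O q_O(x)\,m_O ,
\end{equation}
so $A$ is a perturbation of $A^\circ$ of bounded rank.

The \emph{graph} of a matrix joins a row and a column if their entry is nonzero. Elements with empty vertex set are isolated in the graph of $A^\circ$. The \emph{components} of $A^\circ$ are the submatrices given by the other components of this graph. A component $D$ is preserved by $\Sy_{V(e)}$ for each $e\in D$, and hence by $\Sy_{K(D)}$, where $K(D)=\bigcap_{e\in D}V(e)$. If $K(D)=\emptyset$, then $D$ is itself a scheme, and we call it \emph{invariant}. Otherwise we call $D$ \emph{anchored}; it is then a scheme of smaller arity on the vertices $\N\setminus K(D)$.

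\subsection{Contributions}\label{sec:contrib}

In Section \ref{sec:structure}, we show that if a scheme is not exponential, then each invariant component of its local part is a bidirected network, with blocks in place of arcs, or the transpose of one (Theorem \ref{thm:structure}). The theorem applies again to the blocks and to the anchored components, which have smaller arity. The main idea is that a system which can both copy a value and add two values can double a value repeatedly. Networks only add, and their duals only copy.

In Section \ref{sec:gap}, we prove the converse for rational schemes whose variables, or whose constraints, are indexed by sets of vertices. For these the imbalance is either $n^{O(1)}$ or at least $2^{\Omega(n)}$ (Theorem \ref{thm:gap}). We then answer the question of \cite{source} on complete graphs for all isomorphism-invariant families of constraints. Theorem \ref{thm:edges} gives the complete list of polynomially sized families that are not exponential.

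In Section \ref{sec:forest}, we prove that every symmetric inequality system with boundedly many families of variables and constraints, of bounded arity, that projects onto the forest polytope has imbalance at least $2^{\Omega(n)}$ (Theorem \ref{thm:forest}). Section \ref{sec:concl} discusses the limits of these results.

\section{The Structure of Schemes with Sub-Exponential Imbalance}\label{sec:structure}

We first say what it means for a scheme to be a network.

\begin{definition}
Let $A=A^\circ$ be a scheme. A \textbf{root map} assigns to each element a nonempty set $\rho(e)\subseteq V(e)$, with $\rho(\sigma e)=\sigma\rho(e)$, such that
\begin{itemize}
\item[(R1)] $A(r,c)=0$ unless $\rho(r)\subseteq\rho(c)$, and
\item[(R2)] if $\rho(r)\subsetneq\rho(c)$, then $A(\sigma r,c)=A(r,c)$ for all $\sigma\in\Sy_{\rho(r)}$.
\end{itemize}
The elements with a given root form a \textbf{block}.
\end{definition}

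Let $a_c\in\R^R$ denote column $c$. For $v\in\R^R$, let $v|_P$ agree with $v$ on the rows with root contained in $P$ and vanish elsewhere. Put
\[
Z(P)=\operatorname{span}\{a_c|_Q: Q\subseteq P,\ \rho(c)\not\subseteq Q\}.
\]
By (R1) and (R2), each generator $a_c|_Q$ is $\Sy_Q$-invariant and depends only on the $\Sy_Q$-orbit of $c$. So $Z(P)$ has finite dimension and consists of $\Sy_P$-invariant vectors. For a finite set $F$ of elements, let $N(F)$ be the space of all $v\in\R^R$ that agree, on the rows in $F$, with a combination of the columns in $F$.

\begin{definition}
A \textbf{network scheme} is a scheme $A=A^\circ$ with a root map and a set $\Omega\subseteq\R^R$ of \textbf{nodes}, closed under $\Sy$ and negation, such that
\begin{itemize}
\item[(N1)] $\Omega$ is linearly independent up to sign, and each $Z(P)$ is spanned by the nodes it contains, and
\item[(N2)] for every finite $F$, each nonzero vector of $N(F)\cap\operatorname{span}\Omega$ that involves a minimal set of nodes is a multiple of a node or of a sum of two nodes.
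\end{itemize}
\end{definition}

By inclusion--exclusion, the part of a column $c$ outside its own block lies in $Z(\rho(c))$. Thus blocks interact only through nodes, each block through a bounded number of them. Condition (N2) says that, whichever variables are set to zero and whichever constraints are tight, the system acts on the nodes like the arcs and half-arcs of a bidirected graph. The simplest example is the fractional matching LP, where $\rho=V$ and the nodes are the signed unit vectors.

\begin{theorem}\label{thm:structure}
If a scheme $A$ is not exponential, then every invariant component of $A^\circ$ is a network scheme or the transpose of a network scheme.
\end{theorem}

The proof takes up this section. We begin by removing the perturbation in \eqref{eq:global}.

\begin{lemma}\label{lem:local}
If $A$ has arity at most $k$ and at most $\ell$ orbits, then $\kappa(A^\circ_n)\le\kappa(A_{n+2k\ell})$.
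\end{lemma}

\begin{proof}
The matrix $M=M^\emptyset$ has rank at most $\ell$. Choose a maximal nonsingular submatrix $M[R_0,C_0]$ whose elements have pairwise disjoint vertex sets in $\{n+1,\dots,n+2k\ell\}$. Let $g$ be a circuit of $A^\circ_n$ with at least two nonzero entries. It spans $\ker F$ in $A^\circ_n$ for a set $F$ of elements with nonempty vertex sets.

On $F\cup R_0\cup C_0$, the matrix $A$ agrees with $M$ in the rows $R_0$ and the columns $C_0$. The rows $R_0$ say that $Mx=0$, which uniquely determines $x$ on $C_0$ from its other entries. The rows in $F$ then say that $A^\circ x=0$ on $F$. So the kernel is spanned by an extension of $g$.
\end{proof}

\subsection{Roots}

By Lemma \ref{lem:local}, it suffices to treat a single invariant component. For the rest of Section \ref{sec:structure}, let $A=A^\circ$ be such a component, and let $G^P$ be the graph of $A^P$.

Any two elements that avoid $P$ are joined by a path in the graph of $A$, and a permutation fixing both ends moves this path off $P$. By \eqref{eq:avoid}, all these elements lie in one component of $G^P$. We call it $\Gamma_P$.

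\begin{lemma}\label{lem:root}
For each element $e$ there is a nonempty set $\rho(e)\subseteq V(e)$ such that $e\in\Gamma_P$ if and only if $\rho(e)\not\subseteq P$. Moreover, $\rho(\sigma e)=\sigma\rho(e)$.
\end{lemma}

\begin{proof}
The family $\{P:e\notin\Gamma_P\}$ does not contain $\emptyset$. It contains $V(e)$, since $e$ is isolated in $G^{V(e)}$. We show that it is closed under supersets and intersections. Its least member is then the required set.

Let $P\subseteq Q$, let $rc$ be an edge of $G^Q$, and let $r',c'$ be fresh copies over $Q$. The entries $A^P(r,c')$, $A^P(r',c')$, and $A^P(r',c)$ are equal, and they differ from $A^P(r,c)$ by $A^Q(r,c)\neq0$. So $G^P$ contains the edge $rc$ or the path $r\,c'\,r'\,c$. Hence $\Gamma_Q\subseteq\Gamma_P$.

Now let $P=P_1\cap P_2$, and suppose that $e\in\Gamma_P\setminus(\Gamma_{P_1}\cup\Gamma_{P_2})$. A path in $G^P$ from $e$ to an element avoiding $P_1\cup P_2$ has an edge $e'f$ with $e'\notin\Gamma_{P_1}\cup\Gamma_{P_2}$ and, say, $f\in\Gamma_{P_1}$. This is not an edge of $G^{P_1}$. So the entry of $A$ does not change when $f$ is replaced by a fresh copy $f'$ over $P_1$, and $e'f'$ is an edge of $G^P$. The element $f'$ avoids $P_2\setminus P$. Take a path in $G^P$ from $f'$ to an element avoiding $P$, and move it off $P_2\setminus P$ while fixing $P\cup V(f')$. By \eqref{eq:avoid}, this path and the edge $e'f'$ lie in $G^{P_2}$. Thus $e'\in\Gamma_{P_2}$, a contradiction.
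\end{proof}

We say that $A$ \emph{copies} if $M^P(r,\cdot)\ne0$ for some $P$ and some row $r\in\Gamma_P$. We say that $A$ \emph{adds} if $A^\top$ copies.

\begin{lemma}\label{lem:oneway}
If $A$ does not copy, then $\rho$ is a root map.
\end{lemma}

\begin{proof}
Let $\rho(r)\not\subseteq P=\rho(c)$. Then $r\in\Gamma_P$ and $c\notin\Gamma_P$, so $A(r,c)=A^P(r,c)=0$. This is (R1). Let $P=\rho(r)\subsetneq\rho(c)$ and $\sigma\in\Sy_P$. Then $c\in\Gamma_P$ and $\sigma r\notin\Gamma_P$, so $A(\sigma r,c)=M^P(\sigma r,c)=M^P(r,c)$. This gives (R2).
\end{proof}

\begin{lemma}\label{lem:double}
If $A$ both copies and adds, then $A$ is exponential.
\end{lemma}

\begin{proof}
Let $r\in\Gamma_P$ and $c\in\Gamma_Q$ satisfy $M^P(r,\cdot)\neq0$ and $M^Q(\cdot,c)\ne0$. Take a path in $G^P$ from $r$ to an element avoiding $P$, and a path in $G^Q$ from $c$ to an element avoiding $Q$. After a permutation, $P$ and the first path share no vertex with $Q$ and the second path. Join the two far ends by a path avoiding $P\cup Q$. By \eqref{eq:avoid}, all three paths lie in $G^{P\cup Q}$, and none of their elements meets both $P$ and $Q$.

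Among these elements, choose a shortest path $r_1c_1\cdots r_sc_s$ in $G^{P\cup Q}$ with $M^P(r_1,\cdot)\ne0$ and $M^Q(\cdot,c_s)\ne0$. Then $M^P$ vanishes on its other rows, and $M^Q$ vanishes on its other columns. The path is induced, so the submatrix $L$ of $A^{P\cup Q}$ on it is bidiagonal with no zero on either diagonal. Hence $Lw=(-1,0,\dots,0)^\top$ has a unique solution $w$, and $w$ has no zero entry. Choose a column $c_0$ with $M^P(r_1,c_0)\ne0$ and a row $r_0$ with $M^Q(r_0,c_s)\ne0$.

Take disjoint copies $P_0,\dots,P_t$ of $P$ and $Q_1,\dots,Q_t$ of $Q$. Using new vertices for everything else, attach
\begin{itemize}
\item one copy of $c_0$ to each $P_i$, and one copy of $r_0$ to each $Q_i$,
\item two copies of the path to each pair $(P_{i-1},Q_i)$, and one copy to each pair $(P_i,Q_i)$.
\end{itemize}
Let $F$ be the resulting set of elements. Each of them meets at most one of the sets $P_i,Q_i$, and $A$ vanishes on pairs with disjoint vertex sets. Therefore, on $F$, the matrix $A$ is the sum of one copy of $L$ for each path and of all the matrices $M^{P_i}$ and $M^{Q_i}$.

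We compute $\ker F$. The copy of $r_0$ at $Q_i$ says that $x$ sums to zero over the three copies of $c_s$ at $Q_i$. This implies $M^{Q_i}x=0$. The vector $M^{P_i}x$ has a common value $z_i$ on the copies of $r_1$ at $P_i$ and vanishes on all other rows in $F$. The copy of $c_0$ at $P_i$ can give $z_i$ any value and has no other effect. The rows of a path at $P_i$ say that $x=z_iw$ on this path. What remains is
\[
2z_{i-1}+z_i=0\qquad(i=1,\dots,t).
\]
So two variables have the fixed absolute ratio $2^t$ on $\ker F$, and $F$ uses $O(t)$ vertices.
\end{proof}

\subsection{Nodes}

By Lemma \ref{lem:double}, after possibly transposing, we may assume that \emph{$A$ does not copy, and $A$ and $A^\top$ are not both exponential}. We show that $A$ is then a network scheme.

A \emph{gadget over $P$} is a finite set $F\subseteq\Gamma_P$ together with a vector $x\ne0$ spanning $\ker F$. A \emph{terminal} is a row $r$ with $V(r)\subseteq P$ whose \emph{value} $(Ax)(r)$ is nonzero. Whenever we use a copy of a gadget, its vertices outside $P$ will be private to that copy. Each of its rows has such a vertex in its root. By (R1), these rows vanish on all other columns of the construction.

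\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item Let $F_1,\dots,F_t$ be gadgets, where $F_i$ has terminals $r_i^-,r_i^+$ with disjoint vertex sets and values $\gamma_i^-,\gamma_i^+$. If $r_i^+$ and $r_{i+1}^-$ lie in the same orbit for all $i$ modulo $t$, then $\prod_i|\gamma_i^+/\gamma_i^-|=1$.
\item No gadget has three terminals with pairwise disjoint vertex sets.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that the product is $\lambda\ne1$. Repeat the sequence periodically to obtain copies $(F_i,x_i)$ for $i=1,\dots,m$. Place them so that $F_i$ has terminals $r_{i-1}$ and $r_i$, and all its vertices outside these two rows are private. This uses $O(m)$ vertices.

The kernel of $\bigcup_iF_i\cup\{r_1,\dots,r_{m-1}\}$ consists of the vectors $\sum_i\alpha_ix_i$ with $\alpha_i\gamma_i^++\alpha_{i+1}\gamma_{i+1}^-=0$. Here $|\alpha_{i+t}|=\lambda|\alpha_i|$, so $A$ is exponential.

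Now add the rows $r_0$ and $r_m$, and consider a vector $y$ in the left kernel. From $y^\top Ax_i=0$ we get $y(r_{i-1})\gamma_i^-+y(r_i)\gamma_i^+=0$. Conversely, every solution of these equations extends to the left kernel, because a vector on the columns of $F_i$ that is orthogonal to $x_i$ lies in the row space of $F_i$. Thus $A^\top$ is exponential too, a contradiction.

2. Suppose that $r,r',r''$ are such terminals, and let $\gamma$ be the value of $r$. Take three copies of the gadget, with vectors $x_1,x_2,x_3$. Let the first and third share $r$, the first and second share $r'$, and the second and third share $r''$, with no further common vertices. The copies and the shared rows $r',r''$ form a gadget over the vertices of the two copies of $r$, with vector $x_1-x_2+x_3$. These two terminals have values $2\gamma$ and $-\gamma$. This contradicts part 1 with $t=1$.
\end{proof}

A \emph{lead} is a gadget $(F,x)$ over $P\cup V(r)$, where $r$ is a terminal that avoids $P$, such that $\omega=(Ax)|_P$ is nonzero. We call $\omega\in Z(P)$ its \emph{end}. The set of ends is closed under $\Sy$ and under nonzero scalars. The nodes will be suitably scaled ends.

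\begin{lemma}\label{lem:span}
Each $Z(P)$ is spanned by the ends it contains.
\end{lemma}

\begin{proof}
Consider a generator $a_c|_Q$, so $c\in\Gamma_Q$. Take a path in $G^Q$ from $c$ to an element avoiding $Q$. Continue it, avoiding $Q$, to a row whose vertex set $W$ is new. No element used meets both $Q$ and $W$.

Among these elements, choose a shortest path in $G^Q$ from $c$ to an element with root contained in $W$. As $A$ does not copy, $A$ and $A^Q$ agree on its rows. So the path is induced in the graph of $A$, and by (R1) it ends in a row. Write it as $c_1r_1\cdots c_sr_s$ with $c_1=c$. Every element other than $r_s$ has its root contained in neither $Q$ nor $W$, and hence not in $Q\cup W$. Let $r$ be a fresh copy of $r_s$ over $W$. Since $a_{c_j}|_W$ is $\Sy_W$-invariant, $r$ and $r_s$ agree on all $c_j$.

For each $j$, the set $\{c_j,r_j,\dots,r_{s-1},c_s\}$ is therefore a gadget over $Q\cup V(r)$ with terminal $r$. Its vector $x_j$ is nonzero exactly on $c_j,\dots,c_s$. Each $(Ax_j)|_Q$ is zero or an end in $Z(Q)$, and the unit vector of $c$ is a combination of the $x_j$.
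\end{proof}

\begin{lemma}\label{lem:glue}
Let $F$ be finite. Let $\omega_1,\dots,\omega_t$ be ends that are minimally dependent modulo $N(F)$, with $\sum_i\omega_i\in N(F)$. For each $\omega_i$, choose a lead, with terminal $r_i$ of value $\gamma_i$. Then some gadget has copies of $r_1,\dots,r_t$ as terminals, with pairwise disjoint vertex sets and values $\gamma_1,\dots,\gamma_t$. In particular, $t\le2$.
\end{lemma}

\begin{proof}
Without changing $N(F)$, delete columns from $F$ until $\ker F=0$. Let the $i$th lead be $(F_i,x_i)$ over $P_i\cup V(r_i)$. Replace all its vertices outside $P_i$, including those of $r_i$, by new ones. This preserves $\omega_i$, which is $\Sy_{P_i}$-invariant. By (R1), $Ax_i$ now agrees with $\omega_i$ on the rows in $F$.

A vector in the kernel of $F\cup\bigcup_iF_i$ has the form $x+\sum_i\alpha_ix_i$, where $x$ is supported on $F$ and $Ax+\sum_i\alpha_i\omega_i$ vanishes on the rows in $F$. Such an $x$ exists exactly when all $\alpha_i$ are equal, and it is then unique. Taking all $\alpha_i=1$ gives the required gadget over $\bigcup_iV(r_i)$. The last claim follows from Lemma \ref{lem:chain}.
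\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
A minimally dependent set of ends remains so modulo $N(F)$ for a suitable finite set $F$ of rows. By Lemma \ref{lem:glue}, pairwise non-parallel ends are linearly independent.

It remains to scale them. For each orbit $O$ of lines spanned by ends, fix an end $\omega_O$ on one of these lines and a lead for it, with value $\gamma_O$. Every end has the form $\alpha\,\sigma\omega_O$, and thereby has a lead with value $\alpha\gamma_O$.

Suppose that two ends $\alpha\,\sigma\omega_O$ and $\alpha'\sigma'\omega_{O'}$ lie outside some $N(F)$ while their sum lies in $N(F)$. In each such case, draw an arc from $O$ to $O'$ of weight $|\alpha'/\alpha|$. Arcs come in opposite pairs with reciprocal weights. Lemma \ref{lem:glue} turns each arc into a gadget with values $\alpha\gamma_O$ and $\alpha'\gamma_{O'}$. By Lemma \ref{lem:chain}, the weights along every closed walk have product $1$. Hence we can rescale the $\omega_O$ so that all weights equal $1$.

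Let $\Omega$ consist of all vectors $\pm\sigma\omega_O$. Every permutation in $\Sy$ has finite order, so parallel vectors of $\Omega$ agree up to sign. With Lemma \ref{lem:span}, this gives (N1). Lemma \ref{lem:glue} and the scaling give (N2).
\end{proof}

\section{Polynomial or Exponential Circuit Imbalance}\label{sec:gap}

We now turn Theorem \ref{thm:structure} into an exact characterization, first for a general class of schemes and then explicitly for the matrices of \cite{source}.

\subsection{Set-Indexed Schemes}

A scheme is \emph{set-indexed} if every column, or every row, is fixed by all permutations that map its vertex set to itself. For example, the variables may belong to vertices, edges, or hyperedges, with any fixed number of variables for each. If $e$ is fixed in this way, then every root map has $\rho(e)=V(e)$, and an anchored component $D$ containing $e$ has $K(D)=V(e)$.

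\begin{theorem}\label{thm:gap}
For a rational set-indexed scheme $A$, the following are equivalent.
\begin{enumerate}
\item $A$ is not exponential.
\item Every invariant component of $A^\circ$ is a network scheme or the transpose of one.
\item The set $\bigcup_nT(A^\circ_n)$ is finite.
\item The circuits of $A_n$, scaled to coprime integers, have entries of absolute value $n^{O(1)}$.
\end{enumerate}
In particular, either $\hat\kappa(A_n)\le n^{O(1)}$ or $\kappa(A_n)\ge2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Clearly 4 implies 1, and 1 implies 2 by Theorem \ref{thm:structure}.

\emph{2 implies 3.} It suffices to consider the components separately. An anchored component has a bounded number of rows or of columns, and its entries come from a finite set. Up to repeated rows and columns, there are finitely many such matrices.

There are finitely many invariant components. Since $T$ is unchanged by transposition, consider one that is a network scheme, and call it $D$. Let a circuit $g$ of $D_n$ span $\ker F$, and let the elements $e,f$ index nonzero entries of $(g,D_ng)$. Put $P=\rho(e)\cup\rho(f)$, and let $F_1$ consist of the elements of $F$ whose roots are not contained in $P$. By (R1), the rows in $F_1$ vanish on the columns in $F\setminus F_1$. So $F_1$ affects the rest of the system only through the space
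\[
J=\{(Dx)|_P:x\in\ker F_1\}\subseteq Z(P).
\]
Add to $F_1$ finitely many rows, with roots contained in $P$, that distinguish the vectors of $Z(P)$. The resulting set $F'$ satisfies $J=N(F')\cap Z(P)$. By (N1) and (N2), $J$ is spanned by nodes of $Z(P)$ and sums of two such nodes.

Let $D'$ be the submatrix on the elements with roots contained in $P$, with all nodes of $Z(P)$ and all sums of two of them as additional columns. Replacing $F_1$ by columns that span $J$ shows that the ratio at $e,f$ is a circuit ratio of a finite submatrix of $D'$. Now $D'$ has finitely many rows or finitely many columns, and finitely many distinct entries. It thus contributes finitely many ratios. Up to symmetry, there are finitely many sets $P$ to consider.

\emph{3 implies 4.} Let $A$ have arity $k$ and $\ell$ orbits, and let a circuit $g$ of $A_n$ span $\ker F$. Let $B$ be a maximal nonsingular submatrix of $A^\circ[F]$. Each column of $B^{-1}$, extended by zeros, is a circuit $h$ of $A^\circ_n$ for which $A^\circ_nh$ has an entry $1$. So the entries of $B^{-1}$ lie in a fixed finite set of rationals.

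Let $h_O$ be $B^{-1}$ applied to the restriction of $m_O$ to the rows of $B$, extended by zeros. By \eqref{eq:global}, the vector $g+\sum_Oq_O(g)h_O$ is annihilated by the rows of $A^\circ[F]$ that meet $B$, and hence by all rows of $A^\circ[F]$. The kernel of $A^\circ[F]$ has dimension at most $\ell+1$ and is spanned by circuits of $A^\circ_n$. Thus $g$ is a combination of at most $2\ell+1$ independent vectors with entries $O(n^k)$ and a bounded common denominator.

The rows of $A[F]$ determine the coefficients of this combination up to scaling. After clearing denominators, they form an integer system with entries $O(n^{2k})$ in at most $2\ell+1$ unknowns. Cramer's rule gives 4.

Finally, 4 implies $\hat\kappa(A_n)\le n^{O(1)}$ because the entries of $A$ have a common denominator.
\end{proof}

\subsection{Families of Edge Sets}

For a family $\mh$ of subsets of $E(K_n)$, let $B_\mh$ be the matrix whose rows are their characteristic vectors. We write $\delta(v)$ for the set of all edges at $v$.

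\begin{theorem}\label{thm:edges}
There is a constant $C$, and for each $k$ there is an $\varepsilon>0$, such that the following holds for large $n$. Let $\mh$ be an $S_n$-invariant family of at most $n^k$ subsets of $E(K_n)$. Then $\hat\kappa(B_\mh)\le n^C$ if
\begin{itemize}
\item[(a)] for each $H\in\mh$, the set $H$ or its complement has at most two edges, or
\item[(b)] for each $H\in\mh$, the set $H$ or its complement has at most one edge or is a star $\delta(v)$.
\end{itemize}
In all other cases, $\kappa(B_\mh)\ge2^{\varepsilon n}$.
\end{theorem}

\begin{proof}
Following Yannakakis \cite{y}, we use the small-index theorem \cite[Theorems 5.2A and 5.2B]{dm}: for $n\ge10$ and $j<n/4$, a subgroup of $S_n$ of index less than $\binom nj$ contains the alternating group of $[n]\setminus S$ for some $S$ with $|S|<j$. Apply it, with $j=k+1$, to the stabilizer of $H\in\mh$. Then $H$ is determined by its edges inside $S$, by the vertices of $S$ that it joins to all of $[n]\setminus S$, and by whether it contains all or none of the edges disjoint from $S$.

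These data define an edge set of the complete graph on $\N$. Taking the images of these sets under $\Sy$ as rows, we obtain a scheme $A$ with $A_n=B_\mh$. Only finitely many schemes arise for each $k$, so we may treat them one at a time. The row $H$ of $A^\circ$ is, up to sign, the characteristic vector of a set $H^\circ$, which is $H$ or its complement.

Suppose that $A$ is not exponential. If all $|H^\circ|\le1$, then (a) holds. Otherwise, some component $D$ contains two edges. It cannot be anchored, so it is invariant and contains all edges and all nonzero rows of $A^\circ$. We apply Theorem \ref{thm:structure}. Recall that each edge is its own root.

\textbf{Case 1:} $D$ is a network scheme. Let $|H^\circ|\ge2$. By (R1), $\rho(H)$ lies in every edge of $H^\circ$, so $\rho(H)=\{v\}$ for some $v$. By (R2), the row $H$ is constant on $\delta(v)$. Thus $H^\circ=\delta(v)$, and (b) holds.

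\textbf{Case 2:} $D^\top$ is a network scheme. Its rows are the edges. By (R1), each $H^\circ$ is finite. Suppose that $|H^\circ|\ge3$. For $e\in H^\circ$ we have $\rho(H)\not\subseteq e$, so $Z(e)$ is the line through the unit vector of $e$. By (N1), this unit vector is a multiple of a node. Let $F$ consist of the column $H$ and the rows $e\in H^\circ$. The only vectors of $N(F)$ supported on $H^\circ$ are the multiples of its characteristic vector. This contradicts (N2), so (a) holds.

Conversely, suppose that (a) or (b) holds. After removing signed unit rows, which do not affect $T$, the matrix $A^\circ_n$ has entries $0,\pm1$ and at most two nonzeros in each row or at most two in each column. Such matrices have $T\subseteq\{\frac12,1,2\}$ \cite[Theorem 3.10]{env}, so Theorem \ref{thm:gap} applies. The constant $C$ is absolute because (a) and (b) describe finitely many schemes.
\end{proof}

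All families considered in \cite[Section 2]{source} violate both (a) and (b). So do the triangles, the matchings of size three, the sets $\delta(u)\cup\delta(v)$, and the stars $\delta(v)$ together with the paths of length two.

\section{Forests and Extended Formulations}\label{sec:forest}

The forest polytope of $K_n$ consists of all $x\ge0$ that satisfy
\begin{equation}\label{Rank}
x(E[U])\le|U|-1\qquad\text{for all }\emptyset\ne U\subseteq[n],\tag{Rank}
\end{equation}
where $E[U]$ is the set of edges inside $U$. Martin's extended formulation \cite{m} can be written with nonnegative variables $z(w,u,v)$ and the constraints
\[
x(uv)\le z(w,u,v)+z(w,v,u),\qquad \sum_vz(w,u,v)\le\begin{cases}1&u\ne w,\\0&u=w.\end{cases}
\]
This is a scheme of arity $3$. We show that all formulations of this kind have exponential imbalance. The scheme may be chosen anew for each $n$.

\begin{theorem}\label{thm:forest}
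For all $k,\ell$ there are $\varepsilon>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $A$ be a real scheme of arity at most $k$ with at most $\ell$ orbits, one column orbit being the edges. Let $b$ be $S_n$-invariant, and let $Y=\{y\ge0:A_ny\le b\}$. Suppose that the projection of $Y$ onto the edge coordinates contains all spanning trees of $K_n$ and satisfies \eqref{Rank}. Then $\kappa(A_n)\ge2^{\varepsilon n}$.
\end{theorem}

The proof transfers an optimal solution from one set $U$ to a set of another size. We first set up this transfer.

Let $D$ be a scheme with a root map $\rho$. For a vector $v$ indexed by the rows or the columns of $D_n$, let $\bar v(e)$ be the average of $v(\sigma e)$ over all $\sigma\in S_n$ that fix $\rho(e)$ pointwise. This operation preserves nonnegativity and sums over orbits. It does not change vectors that are constant on orbits, nor any entry indexed by an edge.

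Under a coloring $\varphi$ of $[n]$, the \emph{type} of $e$ is the $S_n$-orbit of the pair formed by $e$ and the restriction of $\varphi$ to $\rho(e)$. A \emph{rule} $u$ is a real function on types. For every coloring $\varphi$ it defines a vector $u_\varphi$.

\begin{lemma}\label{lem:rule}
\begin{enumerate}
\item $D_n^\top\bar v=\overline{D_n^\top v}$ for every vector $v$ indexed by the rows.
\item If $v$ is invariant under the permutations that preserve $\varphi$, then $\bar v=u_\varphi$ for some rule $u$.
\item For a fixed rule $u$ on the rows, $(D_n^\top u_\varphi)(c)$ depends only on the type of $c$ under $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix a column $c$ with root $P$. By (R1), only rows with root contained in $P$ contribute. By (R2), the total contribution of the rows with $\rho(r)\subsetneq P$ is the same for $v$ and $\bar v$, and the same for $c$ and $\sigma c$ whenever $\sigma$ fixes $P$ pointwise. For the rows with root $P$, average the identity $\sum_rD(r,c)v(\sigma r)=\sum_rD(r,\sigma c)v(r)$ over these $\sigma$.

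2. Let $\sigma\in S_n$ preserve the colors on $\rho(e)$. Choose a color-preserving $\tau$ that agrees with $\sigma$ on $\rho(e)$. Then $\bar v$ is $\tau$-invariant and $\tau^{-1}\sigma$ fixes $\rho(e)$ pointwise, so $\bar v(\sigma e)=\bar v(\tau^{-1}\sigma e)=\bar v(e)$.

3. By (R1), the colors on $\rho(c)$ determine the types of all rows that contribute.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
Let $D$ be the union of the components of $A^\circ$ that contain edge columns. If these components are anchored, then each contains exactly one edge, and assigning this edge as the root of all its elements defines a root map of $D$.

Otherwise $D$ is one invariant component. If $D$ both copies and adds, then Lemmas \ref{lem:double} and \ref{lem:local} give $\kappa(A_n)\ge2^{\varepsilon n}$ for $n\ge n_0$. Here $\varepsilon$ and $n_0$ depend only on $k$ and $\ell$. Indeed, the set $F$ in the proof of Lemma \ref{lem:double} can be chosen knowing only the index sets and which entries of $D$ are equal or zero, and there are finitely many such patterns.

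By Lemma \ref{lem:oneway}, we may thus assume that $D$ or $D^\top$ has a root map. We derive a contradiction for large $n$.

Given $y^*\in Y$, fix all variables outside $D$ and all orbit sums at their values in $y^*$. By \eqref{eq:global}, the variables of $D$ then range over a polyhedron
\[
Y'=\{y\ge0: D_ny\le b',\ q(y)=q^*\},
\]
where $q$ lists the sums over the column orbits of $D$ and $b'$ is $S_n$-invariant. So $Y'$ is $S_n$-invariant, contains the restriction of $y^*$, and satisfies \eqref{Rank}. The dual of $\max\{y(E[U]):y\in Y'\}$ is
\begin{equation}\label{eq:dual}
\min\ b'\cdot\lambda+q^*\cdot\mu\qquad\text{subject to}\quad\lambda\ge0,\quad s:=D_n^\top\lambda+\sum_O\mu_O\chi_O-\chi_{E[U]}\ge0,
\end{equation}
where $\chi$ denotes a characteristic vector. By averaging, it has an optimal solution that is invariant under the permutations preserving $U$.

\textbf{Case 1:} $D$ has a root map. Let $y^*$ project to a Hamiltonian path. By symmetry, the optimal value is $|U|-1$ for every nonempty $U$. Regard $U$ as a coloring with two colors. By Lemma \ref{lem:rule}, replacing an invariant optimal $\lambda$ by $\bar\lambda$ gives an optimal solution of the form $(u_U,\mu)$ for a rule $u$.

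For solutions of this form, \eqref{eq:dual} has one inequality for each type that occurs, and this inequality does not depend on $U$. Let $\Pi$ be the polyhedron of pairs $(u,\mu)$ that satisfy the inequalities of all types. Every point of $\Pi$ is feasible for every $U$, including $U=\emptyset$. If $k\le|U|\le n-k$, then all types occur, so the optimum is attained on $\Pi$, and hence on an entire minimal face of $\Pi$.

There are at most $\ell2^k$ types, so the number of minimal faces is bounded in terms of $k$ and $\ell$. For large $n$, a single point $(u,\mu)\in\Pi$ is therefore optimal for sets of $k+1$ different sizes. Its objective value is a symmetric function of $U$, and it is a sum of terms that each depend on at most $k$ vertices. By the symmetrization of Minsky and Papert \cite{mp}, it equals $p(|U|)$ for a polynomial $p$ of degree at most $k$. Now $p(m)=m-1$ for $k+1$ values of $m$, so $p(0)=-1$. But weak duality for $U=\emptyset$ gives $p(0)\ge0$, a contradiction.

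\textbf{Case 2:} $D^\top$ has a root map. Note that $k\ge2$. Let $\varphi$ have three color classes $U_1,U_2,U_3$ with $|U_1|=k+1$, $|U_2|=k$, and $|U_3|>k$. Take a spanning tree that induces trees on $U_1$ and $U_2$, lift it to $Y$, and let $y^*$ be the average of the lift over all permutations preserving $\varphi$. Then $y^*(E[U_1])=k$, and $y^*$ equals $2/k$ on each edge inside $U_2$.

By Lemma \ref{lem:rule} for $D^\top$, there is a rule $u$ such that $y=u_\varphi$ lies in $Y'$ and agrees with $y^*$ on the edges. All types occur under $\varphi$. Obtain $\varphi'$ by moving one vertex from $U_3$ to $U_2$, and call the enlarged class $U_2'$. Put $y'=u_{\varphi'}$. Then
\begin{equation}\label{eq:values}
y'(E[U_1])=k,\qquad y'(E[U_2'])=\frac2k\binom{k+1}{2}=k+1 .
\end{equation}
Roots have at most $k$ vertices. So for each element $e$ there is a $\sigma\in S_n$ preserving $U_1$ such that the type of $e$ under $\varphi'$ is the type of $\sigma e$ under $\varphi$. By Lemma \ref{lem:rule}, the entry of $(y',D_ny')$ at $e$ equals the entry of $(y,D_ny)$ at $\sigma e$. In particular, $y'\ge0$ and $D_ny'\le b'$.

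Let $(\lambda,\mu)$ be an optimal solution of \eqref{eq:dual} for $U=U_1$ that is invariant under the permutations preserving $U_1$. Its value is $k$, and the definition of $s$ gives
\begin{equation}\label{eq:slack}
y'(E[U])+\mu\cdot(q^*-q(y'))=k-\lambda\cdot(b'-D_ny')-s\cdot y' .
\end{equation}
The point $y$ is optimal, so it satisfies complementary slackness with $\lambda$ and $s$. By the previous paragraph and invariance, so does $y'$. Then \eqref{eq:values} and \eqref{eq:slack} give $\mu\cdot(q^*-q(y'))=0$.

Finally, apply to $\lambda$ a permutation that maps $U_1$ to $U_2'$. We obtain a dual solution for $U=U_2'$ with the same $\mu$ and the same value. For this solution, \eqref{eq:slack} gives $y'(E[U_2'])\le k$, which contradicts \eqref{eq:values}.
\end{proof}

\section{Conclusion and Final Remarks}\label{sec:concl}

For symmetric inequality systems, the results confirm the hypothesis of \cite{source}. Sub-exponential imbalance occurs only in systems built from networks, dual networks, and perturbations of bounded rank, and the forest polytope has no symmetric formulation of this kind with boundedly many families. This supports the proposal in \cite{source} to work with a well-behaved subset of the circuits. Three questions remain open.

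First, Theorem \ref{thm:structure} holds for all schemes, but the equivalence in Theorem \ref{thm:gap} needs its hypothesis. Consider variables $z$, $w_i$, and $y_{ij}$ for ordered pairs, with rows $y_{ij}-w_i$ and $\sum_jy_{ij}-z$. There is a circuit with $z=1$ and $w_i=1/i$ for $i<n$, whose integer form has the exponentially large entry $\operatorname{lcm}(1,\dots,n-1)$. Yet the imbalance is polynomial. Theorem \ref{thm:gap} applies to the subsystem for a single $i$, and since the subsystems share only $z$, every circuit ratio is a product of at most two of their ratios. We do not know whether some rational scheme has imbalance strictly between polynomial and exponential.

Second, we worked in inequality form. An equation can be written as two inequalities, but this may increase the imbalance, so our lower bounds do not transfer directly to systems in which equations are kept as such.

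Third, Theorem \ref{thm:forest} uses symmetry and a bounded number of families. It would be interesting to know whether every extended formulation of the forest polytope of polynomial size has superpolynomial circuit imbalance.

\end{document}
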